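# How Many Variables Are Needed to Learn Decision Lists over Tree Patterns?

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision lists over regular tree patterns are known to be polynomial time learnable when both the length of the list and the number $m$ of variables in each pattern are constants. This paper removes the bound on the length and asks how many variables the learner's own patterns must then have. The answer is $\Theta(2^m)$.

For fixed $m$, decision lists and trees of any size, over regular or non-regular patterns, are polynomial time learnable by lists with $2^{m-1}$ variables per pattern. For $m\ge4$, one third of this number does not suffice. This lower bound is unconditional for equivalence queries, and it holds in the PAC model unless W[1] has randomized fixed parameter algorithms. In addition, lists with $m$ variables per pattern are properly learnable from equivalence queries in polynomial time if and only if $m\le2$.

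## 1 Introduction

Decision lists over tree patterns were introduced in [Kobayashi *et al.*, 1993] to classify tree structured objects, such as the subgoals of a logic program. That paper proves PAC learnability for lists with $k$ decision nodes over regular patterns with $m$ variables, where $k$ and $m$ are constants. It also shows that the bound on $m$ cannot be dropped unless NP = RP.

We study the other case, in which only $m$ is bounded. This case looks harmless. An example has only polynomially many regular generalizations with $m$ variables, so the greedy method of [Rivest, 1987] finds a consistent list efficiently. However, that list may be as long as the sample. We show that generalizing from the sample requires patterns with exponentially more variables than the target uses, and we determine the required number within a factor of three.

Section 2 gives the definitions. Section 3 presents a learning algorithm, which rests on a connection between unification and fault tolerant reachability in graphs. Sections 4 and 5 prove the lower bounds for equivalence queries and for PAC learning. Section 6 discusses related research.

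## 2 Decision Lists over Tree Patterns with Few Variables

A *tree pattern* is a term built from variables and a finite set $\Sigma$ of functors. It is *regular* if no variable occurs twice. Its size $|p|$ is the number of symbol occurrences. Patterns that differ only by a renaming of variables are identified. We write $x\le p$, and say that $p$ *matches* $x$, if $x=p\theta$ for some substitution $\theta$.

As in [Kobayashi *et al.*, 1993], the objects to be classified are themselves tree patterns, so they may contain variables. A *decision list* is a sequence of tuples
$$(p_1,c_1),\dots,(p_k,c_k),(X,c_{k+1}).$$
It gives $x$ the class of the first tuple whose pattern matches $x$. We use the following classes of functions, where $m\ge1$ is a constant.

**DLTP($m$)** the functions defined by decision lists of any length whose patterns each have at most $m$ distinct variables.

**DLRTP($m$)** the same, with regular patterns only.

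**FTP($m$)** the functions whose value at $x$ depends only on which members of a finite set $P$ match $x$, where each member of $P$ has at most $m$ distinct variables. This class contains DLTP($m$) and all decision trees over such patterns.

The *size* $s$ of a target is the total size of its patterns.

A class is learned *by* $\mathcal H$ if all hypotheses are lists of the kind defining $\mathcal H$. Learning is *proper* if the two classes are the same.

An *equivalence query* [Angluin, 1988] proposes a hypothesis and receives either "yes" or a misclassified object with its true class. Query learners are deterministic, and their time is measured in $s$ and the size of the largest counterexample so far.

A *PAC learner* [Valiant, 1984] receives random classified examples from an arbitrary distribution, and bounds $s$ and $\ell$ on the target size and the example size. It must reach error at most $\varepsilon$ with probability at least $1-\delta$. Its time is measured in $s,\ell,1/\varepsilon$ and $1/\delta$.

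## 3 A Learning Algorithm

### 3.1 Cores of Tree Patterns

We regard $x$ as a directed acyclic graph. Its nodes are the distinct subterms of $x$, and each subterm has arcs to its arguments.

**Definition 1** A *region* of $x$ is a set $R$ of non-variable subterms, each reachable from $x$ by a path within $R$. Its *boundary* $\partial R$ consists of the subterms outside $R$ that equal $x$ or are arguments of members of $R$.

For $u\in\partial R$, let $\hat u$ be a new variable. For $u=g(u_1,\dots,u_i)\in R$, let $\hat u=g(\hat u_1,\dots,\hat u_i)$. We write $x[R]=\hat x$.

The pattern $x[R]$ matches $x$ and has $|\partial R|$ variables. A union of regions is a region. If $x=p\theta$, then
$$R_p(x)=\{t\theta: t\text{ is a non-variable subterm of }p\}$$
is a region. Its boundary consists of images of variables of $p$.

**Lemma 1** Let $x=p\theta$, and let $R\supseteq R_p(x)$ be a region. Define $\eta$ by $X\eta=\widehat{X\theta}$. Then $t\eta=\widehat{t\theta}$ for every subterm $t$ of $p$. In particular, $x[R]\le p$.

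**Proof** Each $X\theta$ lies in $R\cup\partial R$, so $\eta$ is defined. The claim follows by induction on $t$, since $t\theta\in R$ whenever $t$ is not a variable. $\square$

**Definition 2** For a finite set $H$ of patterns, let $H(x)$ be the set of its members that match $x$. Put
$$R_H(x)=\bigcup_{p\in H(x)}R_p(x),\qquad core_H(x)=x[R_H(x)].$$

For instance, if $H=\{f(g(X),Y)\}$, the core of $f(g(a),g(a))$ is $f(g(Z),g(Z))$.

**Lemma 2**

(1) $H(core_H(x))=H(x)$.

(2) If $y\le core_H(x)$, then $core_H(y)\le core_H(x)$.

**Proof** Let $q=core_H(x)$. By Lemma 1, $x\le q\le p$ for all $p\in H(x)$. This gives (1).

For (2), let $y=q\sigma$. By Lemma 1, each non-variable subterm of $q$ has the form $t\eta$, where $q=p\eta$, $p\in H$, and $t$ is a non-variable subterm of $p$. Its image $t\eta\sigma$ lies in $R_p(y)$. Hence $R_q(y)\subseteq R_H(y)$, and Lemma 1 applies. $\square$

We use the following theorem of [Baswana *et al.*, 2018]. For $k\ge1$, every directed graph with $N$ nodes and a source has a subgraph with at most $2^kN$ arcs that preserves reachability from the source after the deletion of any set of at most $k$ nodes.

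**Lemma 3** Let $Y$ be a set of nodes in a directed graph with a source. Suppose that for each $y\in Y$ one can delete at most $k$ nodes so that $y$ is the only reachable member of $Y$. Then $|Y|\le2^k$.

**Proof** The case $k=0$ is trivial. Otherwise add $N'$ new nodes, each with an arc from every member of $Y$. The subgraph must retain all the new arcs, so $N'|Y|\le2^k(N+N')$. Let $N'$ tend to infinity. $\square$

**Theorem 1** Suppose each member of $H$ has at most $m$ variables and size at most $j$, where $j\ge1$. Let $b=2^m$.

(1) Every core has at most $2^{m-1}$ variables.

(2) There are at most $(|H|+1)^b(bj)^{mb}$ distinct cores.

(3) If $H=\{p\}$, the instances of $p$ have at most $|p|^m$ distinct cores. Each has at most $m$ variables and size at most $|p|^{m+1}$.

**Proof** Let $R=R_H(x)$. If $R$ is empty, the core is a single variable. Otherwise consider the graph on $R\cup\partial R$ with source $x$, keeping only the arcs that leave members of $R$.

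(1) Each $y\in\partial R$ belongs to $\partial R_p(x)$ for some nonempty $R_p(x)$ with $p\in H(x)$. Delete the other members of $\partial R_p(x)$, of which there are at most $m-1$. The reachable set becomes $R_p(x)\cup\{y\}$. Lemma 3 gives $|\partial R|\le2^{m-1}$.

(2) Take a minimal family $p_1,\dots,p_e\in H(x)$ whose regions have union $R$. Each $R_{p_i}(x)$ contains a node $y_i$ lying in none of the others. Deleting $\partial R_{p_i}(x)$ leaves exactly $R_{p_i}(x)$ reachable. Lemma 3 gives $e\le b$.

Rename the $p_i$ apart, so that one pair $\theta,\eta$ in Lemma 1 serves for all of them. For each of their variables $X$, make a record as follows.

- If $X\theta\in R$, record a non-variable subterm $t$ of some $p_i$ with $t\theta=X\theta$. Then $X\eta=t\eta$.
- Otherwise record the first variable $X'$ with $X'\theta=X\theta$. Then $X\eta$ is a variable, which we may name $X'$.

In the first case, the $\theta$-image of every variable of $t$ is a proper subterm of $X\theta$. The records therefore determine $\eta$ by a terminating recursion, and so they determine the core $p_1\eta$. There are at most $(|H|+1)^b$ families. Each has at most $mb$ variables, with at most $bj$ possible records per variable.

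(3) Here there are at most $m$ records, each with at most $|p|$ choices. Order the variables by the sizes of their $\theta$-images. By induction, the $i$th has an $\eta$-image of size at most $|p|^i$. Hence $|p\eta|\le|p|^{m+1}$. Finally, $|\partial R_p(x)|\le m$. $\square$

If $x$ is the most general common instance of $H$, then $core_H(x)=x$. Thus *the most general common instance of any number of patterns with at most $m$ variables has at most $2^{m-1}$ variables*.

This bound is attained. In a complete binary tree of height $m-1$, take one pattern for each leaf. It follows the path to that leaf, has new variables at the siblings of the path, and ends in $g(X)$.

### 3.2 Polynomial Time Learning

A *cut* of $x$ is a pattern $x[R]$ with $|\partial R|\le m$. A region is determined by its boundary, so the cuts of $x$ can be listed in polynomial time.

Let $Cuts(x,j)$ be the set of cuts of size at most $j$. Such a cut is determined by $x$ and the positions, in the cut's preorder listing, at which a variable occurs for the first time. Indeed, it can be rebuilt by traversing $x$, declaring a new boundary subterm at each of these positions, and never descending into a declared subterm. Hence
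$$|Cuts(x,j)|\le(j+1)^m.$$

**Learning Algorithm $M$**

```
input   answers to equivalence queries
output  a decision list for the target
begin
  H = ∅;  E = ∅;  j = 0;
  repeat
    form the tuples (core_H(x), c) for all (x,c) ∈ E;
    sort them so that q precedes q' whenever q < q';
    append an arbitrary default tuple, and query this list;
    if the answer is "yes" then return the list;
    let (x,c) be the counterexample;
    if core_H(x) = core_H(x') for some (x',c') ∈ E then
      j = j + 1;  H = H ∪ Cuts(x,j) ∪ Cuts(x',j);  E = ∅;
    else E = E ∪ {(x,c)};
  forever
end
```

**Theorem 2** $M$ learns FTP($m$) by DLTP($2^{m-1}$) in polynomial time. For $s\ge2$ it asks $s^{O(m^22^m)}$ queries, whatever the sizes of the counterexamples. For targets over regular patterns, a variant of $M$ does the same with hypotheses in DLRTP($2^{m-1}$).

**Proof** The hypotheses have the required form by Theorem 1(1).

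Suppose a counterexample $(x,c)$ has the same core as $(x',c')\in E$. This core matches $x$. The cores of the members of $E$ are distinct, so by Lemma 2(2) every other core in the list that matches $x$ comes later. The list therefore gives $x$ the class $c'$, and so $c\ne c'$.

It follows that some target pattern $p$ matches exactly one of $x,x'$. By symmetry, assume it matches $x$. Then $q=core_{\{p\}}(x)$ is a cut of $x$, and it does not match $x'$ because $q\le p$. Lemma 2(1) gives $H(x)=H(x')$, so $q\notin H$.

By Theorem 1(3), $q$ belongs to a fixed set of at most $s^m$ patterns, each of size at most $s^{m+1}$. Once $j\ge s^{m+1}$, every increase of $j$ adds a new member of this set to $H$. Consequently
$$j\le j^*=s^{m+1}+s^m,\qquad |H|\le2j^*(j^*+1)^m.$$
Between increases of $j$, each counterexample has a new core. Theorem 1(2) now gives the bound on queries. Each iteration takes polynomial time.

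For regular targets, treat equal subterms at different positions as different nodes. All cuts and cores are then regular. Each subterm of a regular pattern has a unique image position, so the proofs above apply unchanged. $\square$

**Corollary 1** FTP($m$) is polynomial time PAC learnable by DLTP($2^{m-1}$). It is also inferable in the limit by such lists, consistently and conservatively, with polynomial update time and a number of mind changes polynomial in $s$.

**Proof** The first claim follows by simulating equivalence queries with random samples [Angluin, 1988].

For the second, after reading a new example, give $M$ misclassified examples from the sample until none remain. This machine is consistent and conservative. Theorem 2 bounds its mind changes, so it converges to the target on every complete presentation.

As shown above, two examples of different classes are separated by a cut of one of them. The run so far is therefore also a run on a target whose patterns are all the cuts of the sample. By Theorem 2, its time is polynomial in the size of the sample. $\square$

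## 4 Lower Bounds for Equivalence Queries

From now on, the classes are 0 and 1, and $\Sigma$ contains a binary functor $f$ and unary functors $0,1$. A binary word $u$ defines a chain $u(X)$ of unary functors. The empty word is $\lambda$.

Let $m\ge3$ and $n=2^{m-2}$. A *frame* is obtained from the complete binary $f$-tree with $n$ leaves by replacing the $i$th leaf with $f(u_i(X_i),v_i(Y_i))$, all variables being distinct. This subterm is the $i$th *slot*, and its *content* is $(u_i,v_i)$.

Let $p_i(u,v)$ be the pattern that follows the path to slot $i$, has new variables at the $m-2$ siblings of the path, and ends in $f(u(X),v(Y))$. It is regular and has $m$ variables. It matches a frame exactly when $u$ and $v$ are prefixes of $u_i$ and $v_i$.

**Lemma 4** Suppose $p$ matches a frame $x$ and has at most $w<2n$ variables. There is a set $K$ of at most $\lfloor(w-1)/2\rfloor$ slots such that $p$ matches every frame whose words in the slots of $K$ equal or extend those of $x$.

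**Proof** Disjoint subterms of $x$ contain different variables, so $p$ is regular. Let $K$ consist of the slots whose top functor belongs to $p$. Each accounts for two variables, so $|K|<n$. A further variable lies at or above a slot outside $K$. Thus $2|K|+1\le w$. The pattern imposes only prefix conditions in $K$, and no conditions on the contents of the other slots. $\square$

### 4.1 An Exponential Number of Variables

For $m\ge4$, put
$$\kappa=\lfloor(n-1)/3\rfloor,\qquad w(m)=2\kappa+2=2\lceil2^{m-2}/3\rceil.$$
Then $m\le w(m)<2n$ and $w(m)>2^{m-1}/3$. For $w=w(m)$, Lemma 4 gives $|K|\le\kappa$.

An *AND/OR graph* is a finite acyclic graph with a root $\rho$. Each node is a terminal, an AND node, or an OR node with at most two children. The *options* of an AND node are the singletons of its children. The only option of an OR node is its set of children. A *solution* is a set $T\ni\rho$ that meets every option of every nonterminal in $T$.

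A *token* is a pair $(g,c)$ of a node and a class. Give the tokens distinct binary codes of the same logarithmic length. A slot holds a token if its content is (the token's code, $\lambda$).

**Definition 3** An example $(x,c)$ is *valid* if $x$ is a frame with a token in each slot, and the following hold.

(1) The token $(\rho,c)$ occurs.

(2) If $(g,1-c)$ occurs and $g$ is not a terminal, then $g$ has an option $O$ such that $(g',c)$ occurs for all $g'\in O$.

**Lemma 5** For every solution $T$ there is a list $dl_T\in$ DLRTP($m$) with $2n|T|+1$ tuples. It is correct on each valid example that contains no token of a terminal in $T$.

**Proof** Order $T$ with children before parents. For each $g\in T$ in this order, list the tuples $(p_i(\mathrm{code}(g,c),\lambda),c)$ for all $i$ and $c$. Append a default tuple.

On a valid example $(x,c)$, a non-default tuple matches by (1). Suppose the first one belongs to a token $(g,1-c)$. By assumption $g$ is not a terminal. The option in (2) meets $T$, so an earlier tuple matches, a contradiction. $\square$

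For a list $h\in$ DLTP($w(m)$), define a *descent* as follows. Start from the *initial example*, which has class 0 and the token $(\rho,0)$ in every slot. While $h$ is correct on the current example $(x,c)$, take the first matching tuple and its set $K$ from Lemma 4, and perform these steps.

1. Remove the tokens outside $K$.
2. For each remaining token $(g,c)$ with $g$ not a terminal, choose an option $O$. Put the tokens $(g',1-c)$, $g'\in O$, in free slots.
3. Fill the remaining slots with $(\rho,1-c)$, and change the class to $1-c$.

Since $3\kappa+1\le n$, there is room for these tokens, and the new example is valid.

**Lemma 6** Whatever options are chosen, the descent ends at a valid example misclassified by $h$.

**Proof** The tuple that decided the old example matches the new one and has the wrong class for it. Either $h$ errs, or a strictly earlier tuple decides the new example. The latter can happen only finitely often. $\square$

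**Theorem 3** For $m\ge4$, learning DLRTP($m$) by DLTP($w(m)$) requires $2^{\Omega(\sqrt s)}$ equivalence queries, with counterexamples of size $O(\sqrt s)$. This holds even if computation time and hypothesis size are unlimited.

**Proof** Take the complete binary OR tree of height $d$. Each of its $2^d$ paths from the root to a terminal is a solution $T$, and $dl_T$ has size $O(d^2)$.

Answer every query with an example from Lemma 6. It has size $O(d)$ and mentions at most $n$ terminals. By Lemma 5, it is inconsistent with at most $n$ of the targets. After fewer than $2^d/n$ queries, there is still a target for which every answer was a correct counterexample. $\square$

### 4.2 The Boundary of Proper Learning

For $m=3$ there are only two slots, which is too few for the descent. We use a string matching construction instead.

**Theorem 4** DLTP($m$) is properly learnable from equivalence queries in polynomial time if and only if $m\le2$. The same holds for DLRTP($m$).

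**Proof** For $m\le2$ we have $2^{m-1}=m$, and Theorem 2 applies. For $m\ge4$, Theorem 3 applies. Let $m=3$.

For $u\in\{0,1\}^d$ and a bit $c$, let $u^c$ be the first $d$ letters of $cu$. Consider all examples of class $c$ with $(u,0)$ in one slot and $(u^c,\lambda)$ in the other, in either order.

Every $h\in$ DLTP(3) errs on one of these examples. To see this, take its first tuple that matches any of them. By Lemma 4, this tuple depends on at most one slot, whose content is $(v,0)$ or $(v,\lambda)$ for some $v$. It therefore matches all the examples with $(v,0)$ in that slot. These include both classes, and no earlier tuple matches them.

For $z=z_d\cdots z_1$, write $z^{(j)}=z_j\cdots z_1$. Define $dl_z$ by listing, for $j=d-1,\dots,0$, the group of tuples
$$(p_i(z^{(j+1)},\lambda),\,z_{j+1})\quad(i=1,2),\qquad\text{then}\qquad(p_i(z^{(j)},0),\,1-z_{j+1})\quad(i=1,2),$$
and appending a default tuple. This list is in DLRTP(3) and has size $O(d^2)$.

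We claim that $dl_z$ is correct whenever $u\ne z$. Let $j<d$ be the largest index for which $z^{(j)}$ is a prefix of $u$. For any $i<d$, the word $z^{(i+1)}$ is a prefix of $u^c$ exactly when $c=z_{i+1}$ and $z^{(i)}$ is a prefix of $u$. Hence no group before group $j$ matches. If $c=z_{j+1}$, the first pair of that group decides the example. Otherwise its second pair does. In both cases the class is $c$.

Thus every query has a counterexample that eliminates at most one of the $2^d$ targets, and at least $2^d$ queries are needed. $\square$

## 5 A Lower Bound for PAC Learning

The counterexamples in Section 4 depend on the hypothesis. For PAC learning we need one distribution on which every hypothesis makes a noticeable error. We obtain it by choosing the options in the descent carefully.

We start from the following result of [Karthik *et al.*, 2019]; see also [Lin and Zheng, 2026, Corollary 1.2]. For each constant integer $B\ge1$, it is W[1]-hard, with parameter $k\ge2$, to distinguish set cover instances having a cover of size at most $k$ (*yes instances*) from those having no cover of size at most $4k^B$ (*no instances*).

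Let $\nu$ bound $k$ and the numbers of sets and elements. We may assume that $\nu$ is sufficiently large and that every element belongs to a set. Asymptotic notation refers to $\nu$, and $[N]=\{1,\dots,N\}$.

**Lemma 7** An AND/OR graph $\Gamma$ with at most $\nu^{4B+8}$ nodes and the following properties can be constructed in randomized polynomial time.

(1) For a yes instance, $\Gamma$ has a solution with at most $\nu^5$ nodes.

(2) For a no instance, the following holds with probability $1-o(1)$. For every set $A$ of at most $\nu^B$ terminals, there is a set $Z\ni\rho$, disjoint from $A$, in which every nonterminal has an option contained in $Z$.

**Proof** Let $d=\lceil\log_k\nu\rceil$ and $N=\nu^{4B+4}$. For each $a\in[N]$ and each set $C$ of the instance, choose $\varphi(a,C)\in[N]$ uniformly and independently.

The main nodes are $(i,a)$ for $0\le i\le d$ and $a\in[N]$. The root is $(0,1)$, and the nodes $(d,a)$ are terminals. For $i<d$, the node $(i,a)$ is an AND with one child for each element. That child is a binary OR tree over the nodes $(i+1,\varphi(a,C))$, where $C$ contains the element. There are at most $(d+1)N(\nu^2+1)\le\nu^{4B+8}$ nodes.

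Following a cover of size $k$ at each main node gives a solution with at most $2k^d(\nu^2+1)$ nodes. Since $k^d\le\nu^2$, this proves (1).

For (2), put $G=4k^B$. Consider the event that there are $R,R'\subseteq[N]$, with $1\le|R|=t\le\nu^B$ and $|R'|=Gt/4$, such that each $a\in R$ has $G$ sets $C$ with $\varphi(a,C)\in R'$. Its probability is at most
$$\sum_{t\ge1}N^{t+Gt/4}\,\nu^{Gt}\,(\nu^{2B}/N)^{Gt}\le\sum_{t\ge1}\nu^{-Gt}=o(1).$$
Suppose the event fails. For a solution $T$, let $R_i=\{a:(i,a)\in T\}$. For $a\in R_i$ and $i<d$, the sets $C$ with $\varphi(a,C)\in R_{i+1}$ form a cover. Hence
$$|R_{i+1}|>k^B\min(|R_i|,\nu^B).$$
As $k^d\ge\nu$, every solution has more than $\nu^B$ terminals.

Now make exactly the terminals in $A$ true, and evaluate the graph. The root is false, since otherwise the true nodes would form a solution with too few terminals. Let $Z$ be the set of false nodes. $\square$

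**Theorem 5** Let $m\ge4$. If DLRTP($m$) is polynomial time PAC learnable by DLTP($w(m)$), then every problem in W[1] has a bounded error randomized fixed parameter algorithm.

**Proof** Suppose the learner takes time at most $(s\ell/\varepsilon)^a$ for $\delta=1/10$, where $a\ge1$ is an integer. Fix the constants
$$L=3an^2+7,\quad B=L(nL+1)+1,\quad r=4B+8,\quad J=nr,\quad\Lambda=J2^{J+1}.$$
Given a set cover instance, construct $\Gamma$ by Lemma 7. Put $Q=\nu^L$ and $\varepsilon=\nu^{-2n^2r}$.

*The graph.* For each terminal $y$ of $\Gamma$, let $\Delta(y)$ be the set of values of $\nu$ independent uniform draws from $[Q]$. Except with probability at most $2^Q\nu^{rQ}2^{-\nu Q}=o(1)$, the following holds.

> (∗) Each $F\subseteq[Q]$ with $|F|\le Q/2$ contains $\Delta(y)$ for fewer than $Q$ terminals $y$.

Take a copy $\Gamma_u$ of $\Gamma$ for each word $u$ over $[Q]$ of length less than $r$. For words of length $r$, let $\Gamma_u$ be a single terminal. When $|u|<r$, turn each terminal $y$ of $\Gamma_u$ into an AND of the roots of $\Gamma_{uq}$, $q\in\Delta(y)$.

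The resulting graph $\Gamma^*$ has polynomial size, and its root is that of $\Gamma_\lambda$. We call $u$ the *address* of the nodes in $\Gamma_u$. Tokens and valid examples now refer to $\Gamma^*$.

*The distribution.* A *history* of length $j$ is a tree on vertices $0,\dots,j$, in which each vertex $i\ge1$ has a parent smaller than $i$ and a label in $[Q]$. The address of a vertex is the word of labels on its path from the root $0$. In a random history, all parents and labels are uniform and independent.

Define a distribution $D$ as follows. Draw a random history of length $J$. For each slot, choose uniformly a vertex, a node of $\Gamma^*$ with that vertex's address, and a bit, and so obtain a token. Choose a uniform class. If a chosen address is longer than $r$, or the example is not valid, output the initial example instead.

*Yes instances.* Use the solution of Lemma 7(1) in every copy reached from the root. Each copy leads to at most $\nu^6$ further copies. This gives a solution $T$ of $\Gamma^*$ with at most $2\nu^{6r}$ nodes and at most $\nu^{6r}$ terminals.

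The list $dl_T$ has size at most $s=\nu^{7r}$, and the examples have size at most $\ell=\nu$. With these parameters, the learner takes at most $\tau=\nu^{3an^2r}$ steps.

A chosen address equals any given word of length $r$ with probability at most $Q^{-r}$. By Lemma 5, the error of $dl_T$ on $D$ is at most
$$\gamma=n\nu^{6r}Q^{-r}.$$
Here $\tau\gamma=n\nu^{-r}=o(1)$ and $\gamma\le\varepsilon$. So, except with probability $o(1)$, a run on $D$ coincides with a run on the same objects classified by $dl_T$. With probability at least $9/10-o(1)$, the learner returns a list of error at most $2\varepsilon$ on $D$.

*No instances.* Assume Lemma 7(2) and (∗), and fix any $h\in$ DLTP($w(m)$). We show that its error on $D$ exceeds $2\varepsilon$.

Call a history of length $J$ *bad* if some valid example misclassified by $h$ uses only addresses occurring in that history. For a history $S$ of length at most $J$, let $\beta(S)$ be the probability that its random continuation to length $J$ is bad. Write $\beta_0$ for the value at length zero. Each copy has at most $\nu^r$ nodes, so
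$$\mathrm{err}_D(h)\ge\frac{\beta_0}{2\,(2(J+1)\nu^r)^n}.\tag{1}$$

Suppose $S$ has length less than $J$. Let $S+(v,q)$ be its extension by a child of $v$ with label $q$. Since there are at most $J$ possible parents,
$$\sum_{q\in[Q]}\beta(S+(v,q))\le JQ\,\beta(S).\tag{2}$$

A *subhistory* is a nonempty set of vertices closed under taking parents, renumbered in order. Let $F(S,v)$ consist of all $q$ such that
$$\beta(S'+(v,q))>\Lambda\beta(S')$$
for some subhistory $S'$ of $S$ containing $v$. By (2), each of the at most $2^J$ subhistories contributes at most $JQ/\Lambda$ labels. Hence $|F(S,v)|\le Q/2$.

We run the descent for $h$ while growing a tree with labels in $[Q]$, whose vertices are ordered by time of creation. Each token is attached to a vertex with the same address. Tokens are placed one at a time. Those of the initial example and of step 3 are attached to the root.

A vertex is *live* if it is the root, or if it or one of its descendants currently carries a token. The live vertices lie on at most $n$ paths from the root, and form a history of length at most $J$. We will attach tokens only to live vertices or to their newly created children. Thus a live vertex has been live ever since its creation.

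When a vertex $v$ of depth less than $r$ is created, including the root, we make the following definitions.

- $\mathcal S_v$ is the set of pairs $(S,i)$ where $S$ is a history of length less than $J$, $i$ is a vertex of $S$, and all but at most $nL$ of the non-root vertices of $S$ have labels that occur on currently live vertices. Since $J$ is constant, $|\mathcal S_v|=O(Q^{nL})$.
- $A_v$ is the set of terminals $y$ of $\Gamma$ with $\Delta(y)\subseteq F(S,i)$ for some $(S,i)\in\mathcal S_v$. By (∗), $|A_v|=O(Q^{nL+1})$, which is at most $\nu^B$.
- $Z_v$ is the set given by Lemma 7(2) for $A_v$.

We keep the node of every token attached to $v$ inside the corresponding copy of $Z_v$. Suppose step 2 requests an option for such a token.

If its node is a nonterminal of $\Gamma$, choose an option inside $Z_v$, and attach the new tokens to $v$.

If its node is a terminal $y$ of $\Gamma$, then $y\notin A_v$. Let $S$ consist of the live vertices whose path from the root contains at most $L$ vertices younger than $v$. This is a history containing $v$. It has length less than $J$, because $v$ has depth less than $r$. At most $nL$ of its vertices are younger than $v$, and the others were live when $v$ was created. So $(S,v)\in\mathcal S_v$, and we can choose
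$$q\in\Delta(y)\setminus F(S,v).$$
Take the option corresponding to $q$. Create a new child of $v$ with label $q$, and attach the new token to it.

By Lemma 6, the descent reaches a misclassified example. The live history $S^*$ at that moment satisfies $\beta(S^*)=1$.

Rebuild $S^*$ one vertex at a time, in order of creation. Consider a vertex $z$ with parent $v$, and let $S'$ consist of the vertices of $S^*$ older than $z$. They were all live when $z$ was created. Call $z$ *late* if more than $L$ of them are younger than $v$.

- If $z$ is not late, then $S'$ is a subhistory of the history $S$ used to choose its label. Adding $z$ multiplies $\beta$ by at most $\Lambda$.
- If $z$ is late, adding it multiplies $\beta$ by at most $JQ\le\Lambda Q$, by (2).

Along a path from the root, the time intervals between the creation of a parent and of its child are disjoint. So each path has at most $J/L$ late vertices, and $S^*$ has at most $nJ/L$. Therefore
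$$1=\beta(S^*)\le\beta_0\Lambda^JQ^{nJ/L}=\beta_0\Lambda^J\nu^{n^2r}.$$
By (1), the error of $h$ is $\Omega(\nu^{-n^2r-nr})$, which exceeds $2\varepsilon$ for large $\nu$.

*The decision procedure.* Run the learner on $D$ for at most $\tau$ steps. Accept if it returns a list with at most $w(m)$ variables per pattern and error at most $2\varepsilon$ on $D$. The error is computable in polynomial time, because the experiment defining $D$ has polynomially many outcomes. Yes instances are accepted with probability at least $9/10-o(1)$, and no instances with probability $o(1)$. $\square$

## 6 Related Research

The PAC algorithm of [Kobayashi *et al.*, 1993] needs regular patterns and a constant number of decision nodes. Their inference machine handles all lists over regular patterns, but its polynomial bound concerns the update time and not the number of mind changes. [Goldman and Kwek, 2002] gives mistake bounded algorithms for unions of a constant number of tree patterns. Theorem 2 bounds the number of variables instead, and allows any function of any number of patterns.

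The closest general results are the composition theorems of [Ben-David *et al.*, 1997] and [Bshouty, 1998]. They learn arbitrary functions of concepts from a learnable class of constant VC dimension. Algorithm $M$ follows the same general plan of labeling the cells of a partition and refining it after a conflict. Drawing new tests from counterexamples is familiar from [Blum, 1992]. These works do not determine which patterns a decision list hypothesis needs. That is the content of Theorem 1 and the lower bounds. Lemma 3 is a direct consequence of [Baswana *et al.*, 2018], and statements of its type are known as anti-isolation lemmas.

The dependence of learnability on the hypothesis class goes back to [Pitt and Valiant, 1988]. Section 4 uses the approximate fingerprint method of [Angluin, 1990], and the list $dl_z$ imitates the matcher of [Knuth *et al.*, 1977].

[Hancock *et al.*, 1996] proves that short consistent decision lists over Boolean variables are hard to find. Theorem 5 allows hypotheses of any polynomial length, over a much larger set of tests than the target uses. Its graph construction draws on gap amplification for monotone circuits, by dispersers in [Umans, 1999] and by self-composition in [Alekhnovich and Razborov, 2008]. See [Guruswami *et al.*, 2026] for recent results on that problem. Our application must also keep the number of internal nodes of a solution small, and must handle patterns that inspect many nodes at once.

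## 7 Conclusion

For decision lists of unbounded length over tree patterns with $m$ variables, hypotheses with $2^{m-1}$ variables per pattern suffice for polynomial time learning. For $m\ge4$, more than $2^{m-1}/3$ are necessary. The necessity is unconditional for equivalence queries, and rests on the hardness of W[1] for PAC learning. Proper learning from equivalence queries in polynomial time is possible exactly for $m\le2$.

The exact constant between $1/3$ and $1$ remains open, as does proper PAC learning for $m=3$. Our lower bounds use examples containing variables, as subgoals usually do, and we have not treated the restriction to ground examples.

## References

- [Alekhnovich and Razborov, 2008] M. Alekhnovich and A. A. Razborov. Resolution Is Not Automatizable Unless W[P] Is Tractable. *SIAM Journal on Computing*, 38, 2008.
- [Angluin, 1988] D. Angluin. Queries and Concept Learning. *Machine Learning*, 2:319–342, 1988.
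- [Angluin, 1990] D. Angluin. Negative Results for Equivalence Queries. *Machine Learning*, 5:121–150, 1990.
- [Baswana *et al.*, 2018] S. Baswana, K. Choudhary, and L. Roditty. Fault-Tolerant Subgraph for Single-Source Reachability: General and Optimal. *SIAM Journal on Computing*, 47, 2018.
- [Ben-David *et al.*, 1997] S. Ben-David, N. H. Bshouty, and E. Kushilevitz. A Composition Theorem for Learning Algorithms with Applications to Geometric Concept Classes. In *Proceedings of STOC*, 1997. Also ECCC TR96-059.
- [Blum, 1992] A. Blum. Learning Boolean Functions in an Infinite Attribute Space. *Machine Learning*, 9:373–386, 1992.
- [Bshouty, 1998] N. H. Bshouty. A New Composition Theorem for Learning Algorithms. In *Proceedings of STOC*, 1998. Also ECCC TR98-013.
- [Goldman and Kwek, 2002] S. A. Goldman and S. S. Kwek. On Learning Unions of Pattern Languages and Tree Patterns in the Mistake Bound Model. *Theoretical Computer Science*, 288:237–254, 2002.
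- [Guruswami *et al.*, 2026] V. Guruswami, B. Lin, X. Ren, and X. Zheng. On the Approximability of Parameterized Minimum Monotone Satisfying Assignment. arXiv:2607.06852, 2026.
- [Hancock *et al.*, 1996] T. Hancock, T. Jiang, M. Li, and J. Tromp. Lower Bounds on Learning Decision Lists and Trees. *Information and Computation*, 126:114–122, 1996.
- [Karthik *et al.*, 2019] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the Parameterized Complexity of Approximating Dominating Set. *Journal of the ACM*, 66(5), Article 33, 2019.
- [Knuth *et al.*, 1977] D. E. Knuth, J. H. Morris, and V. R. Pratt. Fast Pattern Matching in Strings. *SIAM Journal on Computing*, 6:323–350, 1977.
- [Kobayashi *et al.*, 1993] S. Kobayashi, K. Hori, and S. Ohsuga. Learning Decision Lists over Tree Patterns and Its Application. In *Proceedings of IJCAI*, 1993.
- [Lin and Zheng, 2026] B. Lin and X. Zheng. Near-Logarithmic Inapproximability of Parameterized Set Cover. arXiv:2609.19623, 2026.
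- [Pitt and Valiant, 1988] L. Pitt and L. G. Valiant. Computational Limitations on Learning from Examples. *Journal of the ACM*, 35:965–984, 1988.
- [Rivest, 1987] R. L. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.
- [Umans, 1999] C. Umans. Hardness of Approximating $\Sigma_2^p$ Minimization Problems. In *Proceedings of FOCS*, 1999.
- [Valiant, 1984] L. G. Valiant. A Theory of the Learnable. *Communications of the ACM*, 27:1134–1142, 1984.
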